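# A SHORT CONVERGENCE PROOF FOR LASDON'S ALGORITHM FOR MINIMIZING BARRIER FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Lasdon's algorithm minimizes a barrier function by exact line searches, along directions obtained by linearizing the problem functions inside the barrier. His main theorem says that, for continuously differentiable problem functions on a closed feasible region and a differentiable, strictly convex, decreasing barrier, every limit point of the iterates is stationary. We prove this by passing to the limit in two inequalities. The proof uses neither a descent theorem nor any continuity property of the search directions, and the barrier need only be convex and differentiable. The same argument covers linear constraints and differentiable convex penalty terms.

## 1. Introduction

Many minimization methods obtain a direction from a convex model of the objective and then search along it. An early example is the $\widetilde P$-algorithm of Lasdon [1] for barrier functions. His main result [1, theorem 8] is that its limit points are stationary, and his proof has three parts. First, the directions are shown to be downhill, using two lemmas on subgradients, a saddle point theorem and a case analysis. Next, the map from points to directions is shown to be closed. Finally, the hypotheses of a convergence theorem of Zangwill [2] are verified.

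General theories of such methods have appeared since, for example that of Patriksson [3]. The closest short proof we know for exact line searches is due to Yang and Pesavento [4, theorem 2]. It has the same three parts: a descent property, continuity of the subproblem solutions, and a contradiction at a nonstationary limit. A second approach, developed for composite functions by Burke [5], shows that the decrease predicted by the model tends to zero and deduces stationarity from this. Burke and Engle [6] carry it out with step length estimates and epi-convergence, for a finite-valued outer function under Lipschitz hypotheses. Malitsky and Ochs [7] assume a uniform bound on the model error, and a common domain for the model and the objective. These papers allow nonsmooth functions, but a barrier calls for further work, since Lasdon's model and objective become infinite on different boundaries.

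A much shorter argument is known when the model is an *upper bound* on the objective. Razaviyayn, Hong and Luo [8, theorem 1] compare each subproblem solution with a fixed point, take limits, and find that a limit point minimizes its own model. Lasdon's model is not an upper bound; for convex programs it is a lower bound. For line search methods without the upper bound property, [8, theorem 4] requires a strictly convex model and has a separate proof.

In this paper we show that an argument of the short kind proves Lasdon's theorem, with no strengthening of his hypotheses. The ingredients are familiar. The fixed comparison point is used in [8] and in the analysis of the conditional gradient method [9, section 2.2]. Comparison with a fixed step length is the classical treatment of an exact line search [2]. The tangent inequality (2.4) below is also standard [6, lemma 3.1]. The simplification comes from combining them so that the model is never evaluated at a limit of the directions. Then we need not show that such a limit solves the limiting subproblem, or even that it is feasible for it.

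Section 2 describes the algorithm and section 3 proves the theorem. Sections 4 and 5 treat the variants considered in [1].

## 2. The $\widetilde P$-algorithm

Consider minimizing $f(x)$ over $x\in E^n$ subject to $g_i(x)\ge 0$, $i=1,\dots,m$. Put

$$F=\{x \mid g_i(x)\ge 0 \text{ for all } i\},\qquad F^o=\{x \mid g_i(x)>0 \text{ for all } i\}.$$

*Assumption 1.* The functions $f$ and $g_i$ are continuously differentiable at every point of the closed set $F$.

*Assumption 2.* $F^o$ is nonempty.

*Assumption 3.* The barrier $B(z)$ is convex and differentiable for $z>0$, and $B(z)\to+\infty$ as $z\to 0^+$.

Closedness of $F$ is automatic if the $g_i$ are continuous on $E^n$, and is used tacitly in the proof of [1, theorem 8]. Lasdon also requires $B$ to be strictly convex and decreasing, which we do not.

Fix $r>0$. The function to be minimized over $F^o$ is

$$P(x)=f(x)+r\sum_{i=1}^m B(g_i(x)), \tag{2.1}$$

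and its model at $x\in F^o$ is

$$\widetilde P(s;x)=f(x)+\nabla f(x)^t s+r\sum_{i=1}^m B\big(g_i(x)+\nabla g_i(x)^t s\big), \tag{2.2}$$

defined wherever all arguments of $B$ are positive.

The derivative $B'$ is continuous, since it is monotone and a derivative cannot jump. Hence $P$ is continuously differentiable on the open set $F^o$. Also, $\widetilde P$ is continuous in $(s,x)$ on its domain, which is open. Substitution and the chain rule give

$$\widetilde P(0;x)=P(x),\qquad \nabla_s\widetilde P(0;x)=\nabla P(x). \tag{2.3}$$

Each term of (2.2) is convex in $s$, so $\widetilde P$ lies above its tangent plane at $s=0$:

$$P(x)+\nabla P(x)^t s\le \widetilde P(s;x). \tag{2.4}$$

Let $N$ be any norm on $E^n$ and let $\delta>0$. Directions come from

*Problem DF($x$).* Minimize $\widetilde P(s;x)$ subject to $N(s)\le\delta$ and

$$g_i(x)+\nabla g_i(x)^t s>0,\qquad i=1,\dots,m.$$

For $x\in F^o$, the feasible set of DF($x$) is a neighborhood of $s=0$.

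*The $\widetilde P$-algorithm*

0. Choose $x_0\in F^o$ and put $k=0$.
1. If $\nabla P(x_k)=0$, stop. Otherwise let $s_k$ be any solution of DF($x_k$).
2. Let $\alpha_k$ minimize $P(x_k+\alpha s_k)$ over those $\alpha\ge0$ with $x_k+\alpha s_k\in F^o$.
3. Put $x_{k+1}=x_k+\alpha_k s_k$, increase $k$ by one, and go to step 1.

The stopping test is the one used in the proof of [1, theorem 8]. The weak inequalities written in [1] define the same algorithm, because a zero argument of $B$ gives the value $+\infty$. Problem DF($x$) always has a solution, since the barrier makes its feasible points with $\widetilde P(s;x)\le P(x)$ a compact set. As in [1], the definition of the algorithm presupposes that the minimum in step 2 is attained. This holds, for instance, if $F$ is bounded.

The descent property [1, theorem 3] is not needed for our convergence proof. We record it because it shows that the algorithm cannot stall at a nonstationary point.

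**Theorem 1.** Under assumptions 1–3, if $x\in F^o$, $\nabla P(x)\ne0$ and $s$ solves DF($x$), then $\nabla P(x)^t s<0$.

*Proof.* By (2.3), $0$ is not a local minimizer of $\widetilde P(\cdot\,;x)$. Hence $\widetilde P(s;x)<P(x)$, and (2.4) gives the result. ∎

## 3. Convergence

We now prove Lasdon's main theorem.

**Theorem 2.** Under assumptions 1–3, either the $\widetilde P$-algorithm stops at a point where $\nabla P=0$, or the limit $x^*$ of every convergent subsequence of $\{x_k\}$ lies in $F^o$ and satisfies $\nabla P(x^*)=0$.

*Proof.* The algorithm stops only where $\nabla P=0$, so suppose it does not stop, and let $x_k\to x^*$, $k\in K$. Since $N(s_k)\le\delta$, we may thin out $K$ so that $s_k$ also converges, say to $s^*$.

The values $P(x_k)$ are nonincreasing, because $\alpha=0$ is allowed in step 2. The point $x^*$ lies in $F$, and no $g_i(x^*)$ is zero: otherwise, along $K$, the corresponding terms of $P(x_k)$ would tend to $+\infty$ while the others converged. Thus $x^*\in F^o$, and by continuity and monotonicity $P(x^*)\le P(x_k)$ for every $k$.

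Fix any $\alpha>0$ with $x^*+\alpha s^*\in F^o$, and any $s$ feasible for DF($x^*$). Strict inequalities persist under small changes, so for large $k\in K$ the point $x_k+\alpha s_k$ is in $F^o$ and $s$ is feasible for DF($x_k$). Step 2 then gives

$$P(x^*)\le P(x_{k+1})\le P(x_k+\alpha s_k), \tag{3.1}$$

while (2.4) and step 1 give

$$P(x_k)+\nabla P(x_k)^t s_k\le\widetilde P(s_k;x_k)\le\widetilde P(s;x_k). \tag{3.2}$$

Drop the middle terms and let $k\to\infty$ in $K$:

$$P(x^*)\le P(x^*+\alpha s^*),\qquad P(x^*)+\nabla P(x^*)^t s^*\le\widetilde P(s;x^*). \tag{3.3}$$

The first inequality holds for all small $\alpha>0$, so $\nabla P(x^*)^t s^*\ge0$. The second then gives $\widetilde P(0;x^*)=P(x^*)\le\widetilde P(s;x^*)$ for all $s$ near $0$. Hence $\nabla_s\widetilde P(0;x^*)=0$, which by (2.3) is $\nabla P(x^*)=0$. ∎

Dropping the middle term of (3.2) *before* taking limits is what keeps the barrier out of the last step. To take the limit of that term we would need $g_i(x^*)+\nabla g_i(x^*)^t s^*>0$, whereas continuity gives only the weak inequality. A proof through closedness of the direction map must deal with this point, which arises at (5.4) of [1].

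The supplement [1, theorem 9] is proved there with second derivatives of $B$ and the implicit function theorem. Neither is required.

**Theorem 3.** Under assumptions 1–3, let $x_k\to x^*$, $k\in K$, be a convergent subsequence of iterates. If $\widetilde P(\cdot\,;x^*)$ is strictly convex, then $s_k\to0$, $k\in K$.

*Proof.* Let $s^*$ be any limit point of the bounded sequence $\{s_k\}_K$. Since $\widetilde P(s_k;x_k)\le\widetilde P(0;x_k)$, convexity gives

$$\widetilde P(s_k/2;x_k)\le\widetilde P(0;x_k).$$

On the left, the $i$th argument of $B$ exceeds $g_i(x_k)/2$, which has a positive limit. We may therefore pass to the limit, obtaining $\widetilde P(s^*/2;x^*)\le\widetilde P(0;x^*)$. By theorem 2, (2.3) and strict convexity, $0$ is the unique minimizer of $\widetilde P(\cdot\,;x^*)$. So $s^*=0$. ∎

## 4. Convergence with linear constraints

In [1, section 6], some linear constraints are kept outside the barrier, and convergence is asserted with the proof omitted. Let $C$ be the polyhedron they define, or any closed convex set. Call $x\in F^o\cap C$ *stationary on $C$* if

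$$\nabla P(x)^t(y-x)\ge0\qquad\text{for all } y\in C. \tag{4.1}$$

For a polyhedron, Farkas' lemma makes this equivalent to the Kuhn–Tucker conditions. The modified algorithm starts in $F^o\cap C$, adds the constraint $x+s\in C$ to DF($x$), confines the line search to $C$, and stops when (4.1) holds.

**Theorem 4.** Let assumptions 1 and 3 hold and let $x_0\in F^o\cap C$. Either the modified algorithm stops at a point stationary on $C$, or every limit point of its iterates is stationary on $C$.

*Proof.* Take $x^*$, $s^*$ and $K$ as in the proof of theorem 2. As there, $x^*\in F^o$ and $P(x^*)\le P(x_k)$ for all $k$. Also $x^*\in C$, since $C$ is closed.

For $0<\alpha\le1$, convexity gives $x_k+\alpha s_k\in C$. So (3.1) still holds for each small $\alpha>0$ and all large $k\in K$. Now fix $y\in C$ so near $x^*$ that $N(y-x^*)<\delta$ and $\widetilde P(y-x^*;x^*)$ is defined. For large $k\in K$, the vector $y-x_k$ is feasible for the modified DF($x_k$), and may replace $s$ in (3.2). In the limit we obtain (3.3) with $s=y-x^*$, and hence

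$$\widetilde P(0;x^*)\le\widetilde P(y-x^*;x^*)\qquad\text{for all } y\in C \text{ near } x^*.$$

Differentiating at $x^*$ along the segment to any point of $C$, and using (2.3), gives (4.1). ∎

## 5. Quasi-barrier and exterior penalty functions

Now replace $rB$ in the $i$th terms of (2.1) and (2.2) by a function $B_i$ defined on the whole real line. The cases considered in [1, section 7] are

$$B_i(z)=e^{-T_i z}\qquad\text{and}\qquad B_i(z)=\rho\,(\min(0,z))^2,$$

with $T_i,\rho>0$. The algorithm now runs with $E^n$ in place of $F^o$, and the only constraint in DF($x$) is $N(s)\le\delta$.

**Theorem 5.** Let $f$ and the $g_i$ be continuously differentiable on $E^n$, and let each $B_i$ be convex and differentiable on the real line. Then the conclusions of theorems 1 and 2 hold for this algorithm, with $E^n$ in place of $F^o$.

*Proof.* The functions $P$, $\nabla P$ and $\widetilde P$ are continuous everywhere, and (2.3) and (2.4) hold for the same reasons as before. Both proofs therefore apply, with the checks that the arguments of $B$ are positive omitted. ∎

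For the exterior penalty this contains the descent result [1, theorem 10], and adds the corresponding convergence statement.

## 6. Summary and conclusions

Lasdon's theorem follows from one inequality for each of the two minimizations in his algorithm. The line search shows that a limit of the directions is not downhill at the limit point. The direction finding problem then shows that the zero step minimizes the model there, so the gradient vanishes.

The descent theorem, the closedness theorem and Zangwill's theorem all drop out of the original proof. No step length estimate or bound on the model error takes their place. What remains is the extraction of a convergent subsequence, the tangent inequality for a convex function, and the first order condition at a minimum. Like the original theorem, the result concerns limit points only, and asserts neither that they exist nor that the whole sequence converges.
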